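# How Much Can Edge Dependence Help in the Probit Network Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the probit network model of Yan (2018), edges arise by thresholding latent normal variables with correlation matrix $\Sigma$. For $n$ nodes with bounded parameters, the moment estimator has error $n^{-1/2}$, up to a logarithmic factor, in two cases: the correlations are all nonpositive, or they are all nonnegative and negligible between adjacent edges. We study how far an estimator that knows $\Sigma$ can improve on this, measuring risk by the mean squared error per node. In the first case the order cannot be improved: every such $\Sigma$, even a singular one, has minimax risk of order $1/n$. The second case is different. Among matrices with absolute row sums at most $\lambda$, where $2\le\lambda\le n^{1-\epsilon}$ and $\epsilon>0$ is fixed, the smallest minimax risk has exact order $1/(n\lambda\log n)$. It is attained with nonnegative correlations and independent adjacent edges. The smallest minimax risk over all $\Sigma$ is $n^{-2+o(1)}$.

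**Key words:** Dependent edges; Fisher information; Minimax lower bound; Network data.

## 1 Introduction

The nodes of a real network differ widely in their numbers of links. A common way to describe this is to give each node its own parameter [Holland and Leinhardt (1981)]. Estimation of these parameters is well understood when edges are independent. Chatterjee et al. (2011) prove uniform consistency of the maximum likelihood estimator in the $\beta$-model, and Yan et al. (2016) treat moment estimators in a wider class. Nandy and Bhattacharya (2023) show that, for bounded parameters, the minimax squared error per node in the $\beta$-model has order $1/n$.

Yan (2018) allows dependent edges by thresholding a latent normal vector with correlation matrix $\Sigma$. His consistency theorem assumes one of two conditions:

(i) all correlations are nonpositive;

(ii) all correlations are nonnegative, and those between edges with a common node are exponentially small.

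For bounded parameters, the moment estimator then has error $n^{-1/2}$ up to a logarithmic factor, as it does under independence.

Related work treats other forms of dependence. Stewart and Schweinberger (2020) give upper bounds for generalized $\beta$-models, which weaken as dependence grows. Stewart (2024) gives minimax bounds for exponential families with local dependence. Thresholded normal models with structured covariance are studied by Weng and Feng (2017), Marrs and Fosdick (2023) and Shi et al. (2026). It is known in neural coding that correlated noise can increase accuracy [Abbott and Dayan (1999)]. We know of no result that determines how much can be gained for node parameters.

We answer this question for bounded parameters and known $\Sigma$. The answer separates Yan's two conditions. Under (i), every $\Sigma$ has minimax squared error $1/n$ per node, up to constants. Under (ii), the error can be as small as $1/(n\lambda\log n)$, where $\lambda\in[2,n^{1-\epsilon}]$ bounds the absolute row sums of $\Sigma$. No matrix with these row sums gives a smaller order, whatever its signs. We also give an example under (ii) in which the maximum error over all nodes is $O_p(n^{-3/4}\log n)$.

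The main obstacle to the lower bounds is that $\Sigma$ may be singular. The latent data can then determine the parameters exactly, so the bounds must come from the information lost in thresholding. For signs of correlated normal variables, Stein (2015) bounds the Fisher information from below. Kipnis and Duchi (2019) bound it from above for one-bit messages from independent samples. We prove an upper bound for correlated variables that remains useful as the covariance degenerates (Lemma 6.1).

Section 2 sets out the model and the risk. Section 3 states the main results, and Section 4 treats the maximum error. Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Model and estimation

There are $n$ nodes and $N=n(n-1)/2$ possible edges. Two distinct edges are *adjacent* if they share a node. For a vector $x\in\mathbb R^n$ and an edge $e=\{i,j\}$, write $x_e=x_i+x_j$.

### 2.1 Model

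Let $\Sigma=(\sigma_{ef})$ be an $N\times N$ correlation matrix, possibly singular, and let $u$ be centered normal with covariance $\Sigma$. We observe one graph,
$$a_e=1(\alpha_e\ge u_e),\qquad \alpha\in\Theta=[-Q,Q]^n,$$
where $Q>0$ is fixed. Thus $\mathbb P(a_e=1)=\Phi(\alpha_e)$. Here $\Phi$ and $\phi$ are the standard normal distribution function and density. We measure the amount of dependence by
$$\|\Sigma\|_\infty=\max_e\sum_f|\sigma_{ef}|.$$

### 2.2 Estimation

Let $d_i=\sum_{e\ni i}a_e$ and $\mu_i(\beta)=\sum_{e\ni i}\Phi(\beta_e)$. The moment equations are $d=\mu(\beta)$. So that it always exists, we define the moment estimator $\widehat\alpha$ as a minimizer of $\|d-\mu(\beta)\|_2$ over $\Theta$. It equals Yan's estimator whenever the latter lies in $\Theta$.

Our benchmark is the minimax risk at a given matrix,
$$R(\Sigma)=\inf_{\widetilde\alpha}\ \sup_{\alpha\in\Theta}\ \frac1n\,\mathbb E\|\widetilde\alpha-\alpha\|_2^2 ,$$
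where $\widetilde\alpha$ may depend on the whole graph and on $\Sigma$. Lower bounds on $R(\Sigma)$ therefore also apply when $\Sigma$ is unknown.

Our improved estimators use the principle of common random numbers from simulation. If $u_e=u_f$, then $a_e-a_f$ is unbiased for $\Phi(\alpha_e)-\Phi(\alpha_f)$, and its variance is at most $|\alpha_e-\alpha_f|$. A preliminary estimate identifies pairs for which this variance is small. Degrees do not retain this information.

## 3 Asymptotic properties

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $Q$, and on $\epsilon$ where it appears. All statements hold for $n$ larger than such a constant.

The first theorem shows that the moment estimator has the optimal order at each matrix satisfying condition (i).

**Theorem 1.** *If $\sigma_{ef}\le0$ for all $e\ne f$, then $c/n\le R(\Sigma)\le C/n$. The moment estimator attains the upper bound.*

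This does not follow from a comparison with the latent normal experiment. For example, take $u_{\{i,i+2\}}=-u_{\{i,i+1\}}$, with indices modulo $n$, and let the latent variables be otherwise independent. The numbers $\alpha_e-u_e$ reveal every $2\alpha_i+\alpha_{i+1}+\alpha_{i+2}$, and hence reveal $\alpha$.

The second theorem makes no assumption on $\Sigma$.

**Theorem 2.** *For every correlation matrix $\Sigma$,*
$$R(\Sigma)\ge c\max\left\{\frac1{n\|\Sigma\|_\infty\log n},\ \frac1{n^2}\right\}.$$

Let $\mathcal S_+$ be the set of positive definite correlation matrices with nonnegative entries and $\sigma_{ef}=0$ for all adjacent $e,f$. These matrices satisfy condition (ii). The first bound in Theorem 2 is attained within $\mathcal S_+$, including its logarithm.

**Theorem 3.** *Fix $\epsilon\in(0,1)$. For every $\lambda\in[2,n^{1-\epsilon}]$ there is $\Sigma\in\mathcal S_+$ with $\|\Sigma\|_\infty\le\lambda$ and*
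$$R(\Sigma)\le \frac{C}{n\lambda\log n}.$$

Theorems 2 and 3 give, for $2\le\lambda\le n^{1-\epsilon}$,
$$\inf_{\|\Sigma\|_\infty\le\lambda}R(\Sigma)\ \asymp\ \inf_{\Sigma\in\mathcal S_+,\ \|\Sigma\|_\infty\le\lambda}R(\Sigma)\ \asymp\ \frac1{n\lambda\log n}.$$
Since $\epsilon$ is arbitrary, they also give $\inf_\Sigma R(\Sigma)=n^{-2+o(1)}$. Even at $\lambda=2$, where our construction correlates each edge with at most one other, the risk is of smaller order than under any matrix satisfying (i).

The moment estimator does not share these gains.

**Proposition 1.** *If $\Sigma\in\mathcal S_+$ and $\alpha=0$, then $\mathbb P(n^{-1}\|\widehat\alpha-\alpha\|_2^2\ge c/n)\ge c$.*

## 4 Extensions

Yan's theorem is stated for the maximum error. Since $\|x\|_\infty^2\ge\|x\|_2^2/n$, all our lower bounds also hold for the squared maximum error. The upper bound of Theorem 3 does not transfer in this way. A second construction nevertheless improves the exponent $1/2$ in this norm.

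**Theorem 4.** *There are $\Sigma\in\mathcal S_+$ and an estimator $\widetilde\alpha$, using $\Sigma$, such that for every $\alpha\in\Theta$,*
$$\mathbb P\left(\|\widetilde\alpha-\alpha\|_\infty\le Cn^{-3/4}\log n\right)\ge1-C/n .$$

## 5 Discussion

Conditions (i) and (ii) lead to the same guarantee for the moment estimator, but they permit very different amounts of information in the graph. Under (i) the degrees suffice to reach the optimal order of mean squared error. Under (ii) the moment estimator can lose a factor $n^{1-o(1)}$.

The matrices in Theorems 3 and 4 are built to be favorable, and our estimators use their structure. We do not claim such gains for typical or unknown matrices, or for growing $Q$. We have not determined the exact order of the best risk when $\lambda=n^{1-o(1)}$. For the maximum error under (ii), a gap remains between the exponents $3/4$ and $1$. We also do not know whether the spectral norm can replace $\|\Sigma\|_\infty$ in Theorem 2.

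## 6 Appendix

### 6.1 Preliminaries

Besides classical inequalities, we use three results.

**The van Trees inequality** [Gill and Levit (1995)]. Suppose an observation takes finitely many values, with probabilities that are positive and smooth in a real parameter $t$. Let $I(t)$ be its Fisher information. Let $t$ have a continuously differentiable density $p_0$ on a compact interval, vanishing at the endpoints. Then every estimator satisfies
$$\mathbb E(\widetilde t-t)^2\ge\Big(\mathbb EI(t)+\int (p_0')^2/p_0\Big)^{-1}.$$

**The Gaussian divergence identity.** Let $u$ be centered normal with positive definite covariance $\Gamma$. Let $b$ be a smooth vector field that, with its derivatives, has polynomial growth. Write $Db$ for its Jacobian. Two integrations by parts give
$$\mathbb E(\operatorname{div}b-b^\top\Gamma^{-1}u)^2=\mathbb E\big[b^\top\Gamma^{-1}b+\operatorname{tr}\{(Db)^2\}\big].\tag{1}$$

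**Concentration for permutations** [McDiarmid (2002), Theorem 1.1]. Let $Z\ge0$ be a function of independent uniform permutations, with median $m_Z$. Suppose a transposition in one permutation changes $Z$ by at most $b$. Suppose also that whenever $Z=s$, some set of at most $rs$ values of the permutations certifies $Z\ge s$. Then, for $t>0$,
$$\mathbb P(|Z-m_Z|\ge t)\le4\exp\left\{-\frac{t^2}{16rb^2(m_Z+t)}\right\}.$$
For fixed $b$ and $r$, it follows that $|Z-m_Z|\le m_Z/2+Cs$ with probability at least $1-4e^{-s}$. Integration gives $|\mathbb EZ-m_Z|\le m_Z/2+C$. Hence, for $s\ge1$,
$$\mathbb P\big(\mathbb EZ/3-Cs\le Z\le3\,\mathbb EZ+Cs\big)\ge1-4e^{-s}.\tag{2}$$

### 6.2 Proofs for Theorems 1 and 2

The first lemma writes the score as the conditional expectation of a divergence. This device is familiar from Malliavin calculus [e.g., Gobet (2001)]. What matters here is the choice of vector field.

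**Lemma 6.1.** *Let $u\in\mathbb R^N$ be centered normal with positive definite covariance $\Gamma$. For $\theta\in\mathbb R^N$, put $y=u-\theta$ and $Y=\operatorname{diag}(y)$. The Fisher information matrix for $\theta$ in the signs of $y$ satisfies*
$$I(\theta)\preceq4\,\mathbb E\big[(\Gamma+Y^2)^{-1}\big].$$

*Proof.* Fix $h\in\mathbb R^N$. Put $H=(\Gamma+Y^2)^{-1}$, $w=Hh$ and $b=\Gamma w$, so that $h=b+Y^2w$. These are smooth functions of $y$. Since $H\preceq\Gamma^{-1}$, they and their derivatives have polynomial growth.

Let $p$ be the density of $y$ and let $O$ be an orthant. The derivative of $\mathbb P(y\in O)$ with respect to $\theta$ in direction $h$ is $\int_O\operatorname{div}(hp)$. The $e$th component of $Y^2w$ vanishes on $\{y_e=0\}$, so $\int_O\operatorname{div}(Y^2wp)=0$. The derivative therefore equals
$$\int_O\operatorname{div}(bp)=\mathbb E[S\,1(y\in O)],\qquad S=\operatorname{div}b-b^\top\Gamma^{-1}u .$$
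Thus the score in direction $h$ is the conditional expectation of $S$ given the signs. By Jensen's inequality and (1),
$$h^\top I(\theta)h\le\mathbb E\big[w^\top\Gamma w+\operatorname{tr}\{(Db)^2\}\big].$$

Let $z=Yw$ and $K=I-YHY$. Differentiation gives $(Db)_{ef}=-2(\Gamma H)_{ef}z_f$. Since $\Gamma H=I-Y^2H$, we have $(\Gamma H)_{ef}(\Gamma H)_{fe}=K_{ef}^2$ for all $e,f$. Also $H^{1/2}Y^2H^{1/2}\preceq I$, so $0\preceq K\preceq I$ and $\sum_fK_{ef}^2\le1$. Consequently
$$\operatorname{tr}\{(Db)^2\}=4\sum_{e,f}K_{ef}^2z_ez_f\le4\|z\|_2^2=4w^\top Y^2w.$$
The result follows from $w^\top(\Gamma+Y^2)w=h^\top Hh$. ∎

For the lower bounds we use an auxiliary experiment. Put $\delta=n^{-5}$ and $\Gamma=\Sigma+\delta^2I$, and let $u$ have covariance $\Gamma$. Independently of $u$, draw the $\alpha_i$ independently from the density
$$p_0(t)=\kappa\sin^2(2\pi t/Q),\qquad Q/2\le t\le Q,\qquad\kappa=4/Q.$$
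Put $y_e=u_e-\alpha_e$, $Y=\operatorname{diag}(y)$ and
$$\Lambda=\sup_{v\in\mathbb R^N\setminus\{0\}}\frac{\|v\|_1^2}{v^\top(\Gamma+Y^2)v}.$$

**Lemma 6.2.** *We have $R(\Sigma)\ge(16\,\mathbb E\Lambda/n+C)^{-1}-Cn^{-3}$.*

*Proof.* We may assume that estimators take values in $\Theta$, so the loss is at most $4Q^2$. Adding independent normal noise of variance $\delta^2$ to the latent variables changes each edge with probability at most $\delta$. Passing from $\Sigma$ to $\Gamma$ therefore changes any risk by at most $Cn^{-3}$.

Let $h_i\in\mathbb R^N$ be the indicator of the edges at node $i$. By Lemma 6.1, the information for $\alpha_i$ satisfies $I_i(\alpha)\le4\,\mathbb E[h_i^\top Hh_i\mid\alpha]$. For any signs $s_i$, the vector $h=\sum_is_ih_i$ has $\|h\|_\infty\le2$. Hence
$$h^\top Hh=\sup_{v\neq0}\frac{(v^\top h)^2}{v^\top H^{-1}v}\le4\Lambda .$$
Averaging over the signs gives $\sum_ih_i^\top Hh_i\le4\Lambda$, so $\sum_i\mathbb EI_i\le16\,\mathbb E\Lambda$. Apply the van Trees inequality to $\alpha_i$, conditionally on the other parameters. Then average over those parameters and over $i$, using Jensen's inequality. ∎

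*Proof of Theorem 1.* Let $|v|$ be the vector of absolute values of $v$. The off-diagonal entries of $\Gamma$ are nonpositive, so $|v|^\top\Gamma|v|\le v^\top\Gamma v$. Under the prior, $u_e-y_e=\alpha_e\ge Q$. The Cauchy–Schwarz inequality gives
$$Q\|v\|_1\le|v|^\top u-|v|^\top y\le(u^\top\Gamma^{-1}u+N)^{1/2}\,\{v^\top(\Gamma+Y^2)v\}^{1/2}.$$
Thus $\mathbb E\Lambda\le2N/Q^2$, and Lemma 6.2 gives the lower bound.

For the upper bound, return to the original model. For $\alpha,\beta\in\Theta$,
$$(\beta-\alpha)^\top\{\mu(\beta)-\mu(\alpha)\}\ge\phi(2Q)\sum_e(\beta_e-\alpha_e)^2\ge\phi(2Q)(n-2)\|\beta-\alpha\|_2^2.\tag{3}$$
Since $\|\mu(\widehat\alpha)-\mu(\alpha)\|_2\le2\|d-\mathbb Ed\|_2$, it follows that $\|\widehat\alpha-\alpha\|_2\le C\|d-\mathbb Ed\|_2/n$. By Slepian's inequality, $\operatorname{Cov}(a_e,a_f)\le0$ for $e\neq f$. Hence $\operatorname{Var}(d_i)\le n/4$ and $\mathbb E\|\widehat\alpha-\alpha\|_2^2\le C$. ∎

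For Theorem 2 we select edges that are close to their thresholds and on which $\Sigma$ is nearly diagonally dominant. This is in the spirit of restricted invertibility [Bourgain and Tzafriri (1987)]. Here the selection events are dependent, since the prior supplies only $n$ independent variables for $N$ edges.

*Proof of Theorem 2.* We begin with the bound $c/n^2$, in the original model. By convexity we may consider only nonrandomized estimators. Draw $\alpha$ uniformly from $\Theta$, and condition on $u$ and all parameters except $\alpha_i$. As $\alpha_i$ varies, the graph takes at most $n$ values, and so does $\widetilde\alpha_i$. Therefore $|\widetilde\alpha_i-\alpha_i|\ge Q/(2n)$ with probability at least $1/2$. This gives $R(\Sigma)\ge Q^2/(8n^2)$.

For the other bound we may now assume $\lambda:=\|\Sigma\|_\infty\le n$. By Lemma 6.2, it suffices to prove
$$\mathbb E\Lambda\le CN\lambda\log n\tag{4}$$
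in the auxiliary experiment. Put $W_{ef}=|\sigma_{ef}|1(e\ne f)$ and $t_0=1/(8\kappa\lambda)$. Define
$$G=\{f:\ |y_f|\le t_0,\ \text{and }W_{ef}|y_f|\le|y_e|\text{ for all }e\},\qquad S_e=\sum_{f\in G}W_{ef}.$$

Fix $e$. Let $\mathcal F_e$ be generated by $u$ and the parameters of the two endpoints of $e$, so that it determines $y_e$. Write $\mathbb E_l$ for integration over $\alpha_l$ alone. Every $f\ne e$ has an endpoint $l\notin e$, and for any such endpoint,
$$\mathbb E_l\,1(|y_f|\le t)\le2\kappa t.\tag{5}$$
If $|y_e|\le t_0$ and $e\notin G$, then $|y_f|<W_{ef}|y_e|$ for some $f$. A union bound gives
$$\mathbb P(e\notin G\mid\mathcal F_e)\le\min(1,|y_e|/t_0).\tag{6}$$

To control $S_e$ we use a Hoeffding decomposition. For $f\neq e$, put
$$\psi_f=W_{ef}\,1\big(|y_f|\le t_0,\ W_{ef}|y_f|\le|y_e|\big),\qquad\psi_f^\circ=\prod_{l\in f\setminus e}(1-\mathbb E_l)\,\psi_f,$$
and let $D_e=\sum_{f\ne e}\psi_f^\circ$. By (5), $\mathbb E_l\psi_f\le2\kappa\min(W_{ef}t_0,|y_e|)$ for $l\in f\setminus e$. Hence $\psi_f-\psi_f^\circ\le4\kappa t_0W_{ef}$, and
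$$S_e\le\sum_{f\neq e}\psi_f\le\tfrac12+|D_e|.\tag{7}$$
Given $\mathcal F_e$, the variables $\psi_f^\circ$ and $\psi_{f'}^\circ$ are orthogonal unless $f\setminus e=f'\setminus e$. At most two edges have the same set $f\setminus e$. Each $\psi_f^\circ$ is an orthogonal projection of $\psi_f$, and $\psi_f^2=W_{ef}\psi_f$. Therefore
$$\mathbb E[D_e^2\mid\mathcal F_e]\le2\sum_{f\ne e}\mathbb E[\psi_f^2\mid\mathcal F_e]\le4\kappa\lambda\min(t_0,|y_e|).$$
Together with (6), this shows that $\rho_e=1(e\notin G)+|D_e|$ satisfies
$$\mathbb E[\rho_e^2\mid\mathcal F_e]\le3\min(1,|y_e|/t_0).\tag{8}$$

Now take any $v\in\mathbb R^N$ and put $s_f=\operatorname{sign}(v_f)1(f\in G)$. By (7),
$$s^\top\Sigma v\ge\sum_{f\in G}|v_f|-\sum_eS_e|v_e|\ge\tfrac12\|v\|_1-\sum_e\rho_e|v_e|.$$
Since $s^\top\Sigma s\le N\lambda$, the Cauchy–Schwarz inequality yields
$$\tfrac14\|v\|_1^2\le\Big(N\lambda+\sum_e\frac{\rho_e^2}{y_e^2+\delta^2}\Big)\,v^\top(\Gamma+Y^2)v .$$
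The density of $y_e$ is at most one. By (8),
$$\mathbb E\frac{\rho_e^2}{y_e^2+\delta^2}\le3\int_{\mathbb R}\frac{\min(1,|t|/t_0)}{t^2+\delta^2}\,dt\le\frac3{t_0}\Big\{\log\Big(1+\frac{t_0^2}{\delta^2}\Big)+2\Big\}\le C\lambda\log n .$$
This proves (4). ∎

### 6.3 Proofs for Theorem 3

We first construct a singular matrix, in which blocks of disjoint edges share one latent variable. We perturb it at the end. The largest blocks supply the final precision. Smaller blocks reduce the errors that the larger ones fail to average out.

**Layers.** Identify the nodes with the residues modulo $n$. For each residue $s$, the edges $\{i,j\}$ with $i+j\equiv s$ form a matching $M_s$, of size between $n/2-1$ and $n/2$. Fix a constant integer $T\ge3$ and put $m=\lfloor n/T\rfloor$. A *layer* is a union of $m$ consecutive matchings. We can choose $T$ disjoint layers. Every node has $m$ or $m-1$ edges in each of them.

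**Lemma 6.3.** *Every layer $\mathcal L$ satisfies*
$$\sum_{e\in\mathcal L}x_e^2\ge cn\|x\|_2^2\qquad(x\in\mathbb R^n).\tag{9}$$
*If its edges are independent, they yield an estimator $\alpha^0\in\Theta$ such that, with probability at least $1-2n^{-3}$,*
$$\|\alpha^0-\alpha\|_\infty\le\tau:=C(\log n/n)^{1/2}.$$

*Proof.* Let $U$ be the interval of residues defining $\mathcal L$, and let $A_{ij}=1(i+j\in U)$. Then
$$\sum_{e\in\mathcal L}x_e^2\ge(m-2)\|x\|_2^2+x^\top Ax.$$
The matrix $A$ has eigenvalue $m$ on constant vectors. By the Fourier transform, its norm on their orthogonal complement is
$$\max_{1\le a\le n/2}\left|\frac{\sin(\pi am/n)}{\sin(\pi a/n)}\right|.$$
For $a\ge T$ the quotient is at most $n/(2a)\le2m/3$. For each $a<T$, its ratio to $m$ tends to $|\sin(\pi a/T)|/(\pi a/T)<1$. This proves (9).

Let $\alpha^0$ minimize $\max_i|\sum_{e\in\mathcal L,\,e\ni i}\{a_e-\Phi(\beta_e)\}|$ over $\beta\in\Theta$, and put $z=\alpha^0-\alpha$. By Hoeffding's inequality and the mean value theorem, with probability at least $1-2n^{-3}$,
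$$\Big|\sum_{e\in\mathcal L,\,e\ni i}v_ez_e\Big|\le b:=2(2n\log n)^{1/2}\quad\text{for all }i,$$
where $v_e\in[\phi(2Q),1]$. Multiply the sums by $z_i$, add them, and use (9). This gives $cn\|z\|_2^2\le b\|z\|_1$, so $\|z\|_1\le Cb$. The $i$th inequality then gives $cn|z_i|\le b+\|z\|_1\le Cb$. ∎

**Blocks.** Put $J=\lceil6/\epsilon\rceil$, $\eta=1/J$ and $k=2\lfloor\lambda/2\rfloor$. Thus $\lambda/2\le k\le n^{1-6\eta}$. Define
$$k_0=1,\qquad k_j=\min\{k,\ 2\lceil n^\eta\rceil^{j-1}\}\quad(1\le j\le J).$$
Then $k_1,\dots,k_J$ are even, $k_J=k$, and $k_{j+1}\le2n^\eta k_j$.

Take $T=1+(J+1)^2$. One layer is reserved for $\alpha^0$. The others form $J+1$ *rounds*, each containing one layer of each *type* $0,\dots,J$.

In a layer of type $j\ge1$, permute each matching uniformly at random, independently of the others. Cut it into *blocks* of $k_j$ edges, leaving fewer than $k_j$ edges over. The edges of a block share one latent variable. Every edge outside a block has its own, and all these variables are independent.

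We next show that one outcome of the permutations works for all parameters. Let $\Theta_0\subset\Theta$ be a grid with at most $e^{Cn\log n}$ points that approximates each point of $\Theta$ within $1/n$ in every coordinate. Given $\beta\in\Theta_0$, order the edges by $\beta_e$, breaking ties by a fixed rule.

Put $L=\lfloor\eta\log_2n\rfloor$. For $1\le\ell\le L$, cut each ordered matching of a layer of type $J$ into $2^\ell k$ consecutive *$\ell$-bins*, with sizes differing by at most one. Let $w_\ell(e)$ be the difference between the largest and smallest $\beta_f$ in the bin of $e$. Call $e$ *$\ell$-paired* if another edge lies in both its block and its $\ell$-bin.

**Lemma 6.4.** *There are a constant $c_1>0$ and a choice of blocks with the following properties, where $q_\ell=\lceil c_1n2^{-\ell}\rceil$.*

*(a) In each layer of type $j\ge1$, every node meets at least $m/2$ blocks, and any two nodes meet at most $Ck_j\log n$ common blocks.*

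*(b) For each layer of type $J$ and each $\beta\in\Theta_0$, all but $Cn^\eta\log n$ nodes meet at least $3q_\ell$ edges that are $\ell$-paired, for every $\ell\le L$.*

*(c) For each such layer, each $\beta\in\Theta_0$ and each $\ell\le L$,*
$$\sum_{e\text{ is }\ell\text{-paired}}w_\ell(e)\le Cq_\ell^2/k.$$

*Proof.* In a given matching, an edge is left over with probability at most $3k_j/n=o(1)$. Two nodes meet a common block with probability at most $3k_j/n$, except in the one matching that contains the edge between them. The matchings are permuted independently. Chernoff's inequality and a union bound show that (a) holds with probability tending to one.

Now fix a layer of type $J$, and fix $\beta$ and $\ell$. Bins contain at least $cn^{5\eta}$ edges. Given that $e$ lies in a block, the other $k-1$ members are a uniform sample from the rest of its matching. A fraction $p\asymp(2^\ell k)^{-1}$ of those edges lies in the bin of $e$. The conditional probability that $e$ is $\ell$-paired is between $1-(1-p)^{k-1}$ and $(k-1)p$. The unconditional probability is therefore of order $2^{-\ell}$.

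For a set $F$ of edges in the layer, let $Z(F)$ count its $\ell$-paired edges. A transposition can change the status of the two moved edges and of at most two others in each affected block. So it changes $Z(F)$ by at most six. If $Z(F)=s$, the positions of at most $2s$ edges certify $Z(F)\ge s$. By (2), outside an event of probability $4e^{-C'n\log n}$,
$$c2^{-\ell}|F|-Cn\log n\le Z(F)\le C2^{-\ell}|F|+Cn\log n.\tag{10}$$
Here $C'$ can be made as large as needed by increasing $C$.

We apply (10) to two kinds of sets: the edges meeting a given set of nodes, and the sets $\{e:w_\ell(e)\ge t\}$. For each $\beta$ and $\ell$ there are at most $2^n+N+1$ such sets, and they do not depend on the permutations. Hence some choice of blocks satisfies (a) and all these instances of (10).

Let $S$ be the set of nodes meeting fewer than $3q_\ell$ edges that are $\ell$-paired, and let $F$ be the set of edges meeting $S$. Then $|F|\ge|S|(m-1)/2$ and $Z(F)\le3q_\ell|S|$. If $c_1$ is small enough, (10) gives $|S|\le C2^\ell\log n$. Summing over $\ell$ proves (b).

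The widths of the bins of one matching sum to at most $4Q$. Thus $\sum_ew_\ell(e)\le Cn^2/(2^\ell k)$. Integrate the upper bound in (10), for the second kind of set, over $0\le t\le4Q$. The sum in (c) is then at most $Cn^2/(4^\ell k)+Cn\log n$. This is at most $Cq_\ell^2/k$, since $4^\ell k\le n^{1-4\eta}$. ∎

Fix these blocks from now on. Call the nodes excluded in (b) *exceptional*.

**One round of estimation.** Given $\beta\in\Theta_0$, we estimate $x=\alpha-\beta$ from the layers of one round. Put
$$\phi_e=\phi(\beta_e),\qquad r_e=a_e-\Phi(\beta_e),\qquad\zeta_e=a_e-\Phi(\alpha_e).$$
Then $c\le\phi_e\le1$, and Taylor's theorem gives
$$r_e=\phi_ex_e+\zeta_e+O(\|x\|_\infty^2),\tag{11}$$
with a nonrandom remainder.

Let $x^{(0)}$ minimize $\sum_e(r_e/\phi_e-z_e)^2$ over $z\in\mathbb R^n$, where the sum runs over the layer of type $0$. For $j=1,\dots,J$, use the layer of type $j$ to set
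$$x_i^{(j)}=x_i^{(j-1)}+\sum_{e\ni i}\frac{\omega_{ie}}{\phi_e}\Big\{\big(r_e-\phi_ex_e^{(j-1)}\big)-\big(r_f-\phi_fx_f^{(j-1)}\big)\Big\}.\tag{12}$$
The weights $\omega_{ie}\ge0$ sum to one for each $i$. The *partner* $f=f(i,e)$ is an immediate neighbor of $e$ in the $\beta$-order of its block. We choose weights and partners as follows.

- For $j<J$, pair the first edge of each block with the second, the third with the fourth, and so on. Give equal weights to the edges at $i$ that lie in blocks. By (a), $\omega_{ie}\le C/n$.
- For $j=J$ and a node $i$ that is not exceptional, choose disjoint sets $E_{i1},\dots,E_{iL}$, where $E_{i\ell}$ consists of $q_\ell$ edges at $i$ that are $\ell$-paired. This can be done in decreasing order of $\ell$, because $\sum_{\ell'>\ell}q_{\ell'}\le2q_\ell$. Give each $e\in E_{i\ell}$ the weight $1/(Lq_\ell)\le Cn^{\eta-1}$ and a partner in its $\ell$-bin. Such an immediate neighbor exists because bins are intervals in the order.
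- For an exceptional node, set $x_i^{(J)}=0$ instead of using (12).

**Lemma 6.5.** *If $\beta\in\Theta_0$ is nonrandom and $\|x\|_\infty\le3\tau$, then*
$$\mathbb E\|x^{(J)}-x\|_2^2\le\frac C{k\log n}+n^{-\eta}\|x\|_2^2 .$$

*Proof.* By (9) and (11), $x^{(0)}-x=\xi_0+b_0$, where $\xi_0$ is centered, $b_0$ is nonrandom, and
$$\operatorname{Cov}(\xi_0)\preceq(C/n)I,\qquad\|b_0\|_2\le Cn^{1/2}\tau^2.\tag{13}$$
Substituting (11) in (12) gives
$$x^{(j)}-x=B_j(x^{(j-1)}-x)+\xi_j+b_j,$$
where
$$(B_jz)_i=\sum_{e=\{i,l\}}\omega_{ie}\Big(\frac{\phi_f}{\phi_e}z_f-z_l\Big),\qquad(\xi_j)_i=\sum_{e\ni i}\frac{\omega_{ie}}{\phi_e}(\zeta_e-\zeta_f),$$
and $b_j$ has entries $O(\tau^2)$. At an exceptional node, the row of $B_J$ and the entry of $\xi_J$ are instead zero, and the entry of $b_J$ is $-x_i$. With $P_j=B_J\cdots B_{j+1}$ and $P_J=I$,
$$x^{(J)}-x=\sum_{j=0}^JP_j(\xi_j+b_j).\tag{14}$$

*The matrices.* The absolute row sums of $B_j$ are bounded. Let $\omega$ be the largest weight at step $j$. An edge is the partner for at most four pairs $(i,e)$, so the absolute column sums are at most $Cn\omega$. Blocks are matchings, so the diagonal of $B_j$ is zero. Its $(i,l)$ entry receives at most one term from each block meeting both $i$ and $l$. By (a), each entry is at most $C\omega k_j\log n$ in absolute value.

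It follows that the spectral norm satisfies $\|B_j\|_2^2\le Cn\omega$, and that each column of $B_j$ has squared length at most $Cn\omega^2k_j\log n$. Recall that $n\omega\le C$ for $j<J$, that $n\omega\le Cn^\eta$ for $j=J$, and that $k_{j+1}\le2n^\eta k_j$. Since $J$ is constant, for $j<J$ we obtain
$$\|P_j\|_2^2\le Cn^\eta,\qquad\max_l\sum_i(P_j)_{il}^2\le Cn^{4\eta-1}k_j.\tag{15}$$

*The remainders and step $0$.* By (13), (15) and property (b),
$$\sum_{j=0}^J\|P_jb_j\|_2^2\le Cn^{1+\eta}\tau^4+Cn^\eta\tau^2\log n\le Cn^{4\eta-1}.$$
Also, (13) and (15) give $\mathbb E\|P_0\xi_0\|_2^2\le Cn^{4\eta-1}$.

*Steps $1\le j<J$.* For a block $D$, let $V_D$ have $i$th entry $\omega_{ie}(a_e-a_f)/\phi_e$ if $i\in e\in D$, and zero if $i$ does not meet $D$. These vectors are independent, and $\xi_j=\sum_D(V_D-\mathbb EV_D)$.

Define $V_D'$ in the same way from $a_e'=1(\beta_e\ge u_e)$. These indicators are monotone along the ordered block, so they disagree in at most one pair. Thus $V_D'$ has at most four nonzero entries, each $O(1/n)$. Moreover $\mathbb P(a_e\ne a_e')\le|x_e|$, so
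$$\mathbb E\|V_D-V_D'\|_2^2\le Cn^{-2}\sum_{e\in D}|x_e|.$$
There are at most $n^2/k_j$ blocks, and $\sum_e|x_e|\le n^{3/2}\|x\|_2$. Apply the column bound in (15) to $V_D'$ and the spectral bound to $V_D-V_D'$. This gives
$$\mathbb E\|P_j\xi_j\|_2^2\le\sum_D\mathbb E\|P_jV_D\|_2^2\le Cn^{4\eta-1}+Cn^{\eta-1/2}\|x\|_2 .$$

*Step $J$.* The edges at a node lie in different blocks, so the terms of $(\xi_J)_i$ are independent. For $e\in E_{i\ell}$ with partner $f$,
$$\operatorname{Var}(a_e-a_f)\le|\alpha_e-\alpha_f|\le w_\ell(e)+|x_e|+|x_f|.$$
By property (c),
$$\mathbb E\|\xi_J\|_2^2\le C\sum_{\ell=1}^L\frac{q_\ell^2/k}{(Lq_\ell)^2}+Cn^{2\eta-2}\sum_e|x_e|\le\frac C{kL}+Cn^{2\eta-1/2}\|x\|_2 .$$

Combining these bounds in (14) yields
$$\mathbb E\|x^{(J)}-x\|_2^2\le\frac{C}{k\log n}+Cn^{4\eta-1}+Cn^{2\eta-1/2}\|x\|_2.$$
The last term is at most $n^{-\eta}\|x\|_2^2+Cn^{5\eta-1}$. Since $k\le n^{1-6\eta}$, we have $n^{5\eta-1}\le1/(k\log n)$, and the lemma follows. ∎

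*Proof of Theorem 3.* Compute $\alpha^0$ from the reserved layer and round it to $\Theta_0$ to obtain the first $\beta$. In each round, project $\beta+x^{(J)}$ onto the box
$$\{z\in\Theta:\|z-\alpha^0\|_\infty\le\tau\}.$$
Round the result to $\Theta_0$ to obtain the next $\beta$. The estimator is the last $\beta$.

Condition on a value of $\alpha^0$ for which the box contains $\alpha$. Projection does not increase the error, and rounding adds at most $n^{-1/2}$ to its Euclidean norm. Each $\beta$ satisfies $\|\beta-\alpha\|_\infty\le3\tau$ and is independent of the layers of the next round. Let $\Delta_t$ be the conditional expectation of $\|\beta-\alpha\|_2^2$ after $t$ rounds. By Lemma 6.5,
$$\Delta_{t+1}\le\frac C{k\log n}+2n^{-\eta}\Delta_t,\qquad\Delta_0\le C\log n .$$
Since $(J+1)\eta>1$, we obtain $\Delta_{J+1}\le C/(k\log n)$. The event that the box misses $\alpha$ adds $O(n^{-3})$ to the risk. The risk is therefore at most $C/(n\lambda\log n)$, uniformly over $\Theta$.

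The constructed matrix has nonnegative entries, vanishes on adjacent edges, and has row sums at most $k\le\lambda$. Replace it by $(1-s)\Sigma+sI$ with $0<s<1$. This keeps these properties and makes it positive definite. Couple the two models by $u'=\sqrt{1-s}\,u+\sqrt s\,g$, where $g$ is an independent standard normal vector. For fixed $n$, the probability that the graphs differ tends to zero as $s\to0$, uniformly in $\alpha$. The loss is bounded, so a sufficiently small $s$ preserves the risk bound. ∎

### 6.4 Proof for Proposition 1

Each $d_i$ is binomial with parameters $n-1$ and $1/2$. Hence $V=\|d-\mathbb Ed\|_2^2/n^2$ satisfies $\mathbb EV\ge1/5$ and $\mathbb EV^2\le C$. The Paley–Zygmund inequality gives $\mathbb P(V\ge1/10)\ge c$.

If $\widehat\alpha$ lies on the boundary of $\Theta$, then $\|\widehat\alpha\|_2\ge Q$. Otherwise it solves $\mu(\widehat\alpha)=d$, because the Jacobian of $\mu$ is positive definite by (3). This Jacobian is symmetric with absolute row sums at most $n$, so in that case $\|\widehat\alpha\|_2^2\ge V$. In both cases $\|\widehat\alpha\|_2^2\ge\min(Q^2,V)$. ∎

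### 6.5 Proof for Theorem 4

Take $T=3$. Split each matching $M_s$ of the third layer into halves $M_s'$ and $M_s''$, so that every node meets at least $m/4$ edges of $\bigcup_sM_s'$. A random split has this property with positive probability, by Chernoff's inequality. Set
$$u_e=Z_s\quad(e\in M_s'),\qquad u_f=(Z_s+Z_f')/\sqrt2\quad(f\in M_s''),$$
where all $Z_s$ and $Z_f'$ are independent standard normal variables. All other edges have independent latent variables. By the perturbation used for Theorem 3, it suffices to treat this singular matrix.

Put $t=n^{-1/2}\log n$. Compute $\alpha^0$ from the first layer. With $\beta=\alpha^0$, compute the least squares correction $x^{(0)}$ from the second layer, and set $\gamma=\alpha^0+x^{(0)}$. By (9), for a fixed $v$ the variable $v^\top\xi_0$ is a linear combination of independent $\zeta_e$ whose squared coefficients sum to at most $C\|v\|_2^2/n$. Thus, on the event of Lemma 6.3, Hoeffding's inequality and (13) give
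$$|v^\top(\gamma-\alpha)|\le Ct\|v\|_2$$
with conditional probability at least $1-n^{-4}$.

Consequently, with probability at least $1-C/n$, we have $\|\gamma-\alpha\|_\infty\le Ct$ and
$$v^\top(\gamma-\alpha)=O(t^2)\tag{16}$$
for any prescribed list of $O(n^2)$ vectors with entries $O(1/n)$. The vectors used below depend only on $\alpha$ and the construction. We condition on such a $\gamma$.

Let $\bar a_s$ be the average of $a_f$ over $M_s''$. Its conditional mean given $Z_s=z$ is
$$g_s(z)=\frac1{|M_s''|}\sum_{f\in M_s''}\Phi(\sqrt2\,\alpha_f-z).$$
Define $\widehat g_s$ in the same way with $\gamma$ in place of $\alpha$. For $e\in M_s'$, put $\widehat a_e=1\{\bar a_s\ge\widehat g_s(\gamma_e)\}$. By Taylor's theorem and (16),
$$\widehat g_s(\gamma_e)-g_s(\gamma_e)=\frac{\sqrt2}{|M_s''|}\sum_{f\in M_s''}\phi(\sqrt2\,\alpha_f-\alpha_e)(\gamma_f-\alpha_f)+O(t^2)=O(t^2).$$
The function $g_s$ is decreasing, and its derivative is bounded away from zero on bounded sets. Hence $\widehat g_s(\gamma_e)=g_s(z_0)$ for some $z_0=\gamma_e+O(t^2)$.

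If $|z-z_0|>t$, Hoeffding's inequality gives
$$\mathbb P(\widehat a_e=1\mid Z_s=z)=1(z\le z_0)+O(n^{-2}).$$
If $|z-z_0|\le t$, let $\nu(z)$ be the conditional standard deviation of $\bar a_s$, and put $b=|g_s'(z_0)|/\nu(z_0)$. Then
$$\frac{g_s(z)-g_s(z_0)}{\nu(z)}=b(z_0-z)\{1+O(t)\}.$$
The Berry–Esseen theorem and the boundedness of $x\phi(x)$ give
$$\mathbb P(\widehat a_e=1\mid Z_s=z)=\Phi\big(b(z_0-z)\big)+O(t).$$
The function $\Phi(b(z_0-z))-1(z\le z_0)$ is odd about $z_0$, apart from its value at $z_0$. On this interval $\phi(z)=\phi(z_0)+O(t)$. Integration over $z$ therefore gives $\mathbb E\widehat a_e=\Phi(z_0)+O(t^2)$. Since $a_e=1(Z_s\le\alpha_e)$ and $|z_0-\alpha_e|\le Ct$, we obtain
$$\mathbb E(a_e-\widehat a_e)=\phi(\gamma_e)(\alpha_e-\gamma_e)+O(t^2),\qquad\mathbb P(a_e\ne\widehat a_e)\le Ct .$$

Let $E_i$ be the set of edges of $\bigcup_sM_s'$ at node $i$, and define
$$\widetilde\alpha_i=\gamma_i+\frac1{|E_i|}\sum_{e\in E_i}\frac{a_e-\widehat a_e}{\phi(\gamma_e)}.$$
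By (16), its mean is
$$\alpha_i+\frac1{|E_i|}\sum_{\{i,l\}\in E_i}(\alpha_l-\gamma_l)+O(t^2)=\alpha_i+O(t^2).$$
The summands come from different matchings and are independent. They are bounded and have variance $O(t)$. By Bernstein's inequality and a union bound over $i$, with probability at least $1-C/n$,
$$\|\widetilde\alpha-\alpha\|_\infty\le C(t\log n/n)^{1/2}+Ct^2\le Cn^{-3/4}\log n .\qquad∎$$
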